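\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eind}{\epsilon_{\mathrm{ind}}}
\newcommand{\eavg}{\epsilon_{\mathrm{avg}}}

\title{No Size-Independent Per-Agent Guarantees for Distributed Learning in Reward-Coupled Expander Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether distributed reinforcement learning can give a guarantee to each agent of a large cooperative network. We use the reward-coupled model (REC-MARL) of Liu, Wei and Ying. The \emph{gap} of an agent is the amount by which it could raise the total reward by changing its own policy. On bounded-degree networks, the gap of the average agent can be made small in a number of rounds independent of the number $N$ of agents. We prove that this is impossible for individual agents, even in expectation. Fix $\eta>0$ and any sufficiently large regular expander. If each learned policy depends on the data of at most $N^{1-\eta}$ agents, selected independently of the instance, then in some instance some agent has a constant expected gap. This holds with one state and a large constant number of actions per agent. The algorithm may know the network, share randomness, and use unlimited samples and computation. In particular, it needs $\Omega(\log N)$ rounds when the degree is bounded. Conversely, $O(\log N)$ rounds give any fixed accuracy on every bounded-degree network, provided that agents know their reward functions and can simulate their own dynamics, and that messages and computation are unrestricted.
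\end{abstract}

\section{Introduction}
Scalable multi-agent reinforcement learning (MARL) aims at algorithms in which an agent learns from its surroundings, with an effort that does not grow with the network. Global optimality is computationally out of reach in general, so the usual target is a locally optimal or stationary policy.

Liu, Wei and Ying \cite{LWY} identified a particularly favorable setting, REward-Coupled MARL (REC-MARL). The agents have a common objective and independent dynamics, and each reward depends on one neighborhood. Value functions and policy gradients then decompose exactly into local terms, and a distributed policy gradient algorithm converges to a stationary policy. The convergence bound, however, concerns the network as a whole. It gives no size-independent assurance to a particular agent.

We study whether any algorithm can give such an assurance, and we ask for very little. For each fixed agent, the \emph{expected} improvement available to it should be below a small constant. Policies may be stochastic, and in every run a small fraction of the agents may be arbitrarily far from optimal. A bound on the averaged Nash regret of \cite{ZCLW} would give a guarantee of this kind.

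There are good reasons to expect that this is achievable. Local improvements raise a bounded objective, so the average agent soon has little to gain. Moreover, the usual lower bounds for distributed algorithms use a long chain of forced decisions. An algorithm can break such a chain at a random place, at little expected cost to any one agent. Nevertheless, the answer is negative. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We construct a random decision problem on a tree in which every local rule, of any finite radius, makes a constant expected error (Lemmas \ref{lem:recursion}--\ref{lem:rule}). Although the problem is directed, it can be realized with a common objective.

\item We prove in Theorem \ref{thm:lower} that on every large regular expander, a small per-agent gap requires the policies to depend on more than $N^{1-\eta}$ agents on average. The theorem covers every algorithm whose communication pattern is independent of the instance, including those of \cite{LWY,QWL,ZCLW} up to the time at which their information has spread that far. The number of actions and the unattainable accuracy depend only on $\eta$ and the expansion. Two actions suffice on strong enough expanders.

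\item We show in Theorem \ref{thm:upper} that random clustering gives each agent expected gap $\epsilon$ in $O(\epsilon^{-1}\log(N/\epsilon))$ rounds on every bounded-degree network. It uses known local rewards and a number of local simulator calls independent of $N$. For small fixed accuracy, the worst-case round complexity is therefore $\Theta(\log N)$.
\end{itemize}
The lower bound is the main result. The upper bound uses standard tools.

\subsection*{Related Work}
{\it Scalable MARL:} Localized actor-critic methods approach stationary points of the network objective \cite{QWL,LQHW,LWY}. For Markov potential games, policy gradient has guarantees for all agents, with bounds that depend on their number \cite{LOPP,ZRL}. The closest work is \cite{ZCLW}. It bounds the time-averaged Nash gap of each agent independently of the number of agents, up to localization and function approximation errors. Our result shows that some error floor is unavoidable in such bounds, even for exact potential games with independent dynamics.

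{\it Local algorithms for potential games:} Babichenko and Tamuz \cite{BT} bound the number of better responses of a player on graphs of slow growth. They also give a layered example in which large layers repeatedly overturn small ones. We use the same imbalance between layers, but against all algorithms. Local potential problems on bounded-degree graphs can be solved at all nodes in polylogarithmically many rounds \cite{Bal25}. For locally optimal cuts, \cite{Bal19} proves lower bounds of $\Omega(\log N)$ deterministic and $\Omega(\log\log N)$ randomized rounds. Those bounds require pure actions and correctness at all nodes simultaneously, so they do not exclude a small expected gap. The effect of geometry on total welfare under local coordination is studied in \cite{HRT}.

{\it Techniques:} Lemma \ref{lem:recursion} is a robust form of non-endogeny for recursive tree processes \cite{AB}. Simon and Tomkowicz \cite{ST} used a parity recursion on a binary tree to build a Bayesian game without measurable approximate equilibria. Representing a signal by many copies goes back to von Neumann \cite{vN}, and averaging over brittle comparisons is used in \cite{DGP}. The spectral argument for Lemma \ref{lem:average} follows the approach to correlation decay in \cite{BSV}. The clustering in Theorem \ref{thm:upper} is that of \cite{MPX}.

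\section{Model}\label{sec:model}
There are $N$ agents on a simple graph $\mathcal G$ of maximum degree $\Delta$. We write $\mathcal N(n)$ for agent $n$ together with its neighbors. A \emph{$\lambda$-expander} is a connected regular graph whose random-walk matrix has all eigenvalues other than $1$ in $[-\lambda,\lambda]$. For example, a random $\Delta$-regular graph with $\Delta\ge3$ is a $0.95$-expander with high probability \cite{Fri}.

{\bf REC-MARL:} Agent $n$ has at most $S$ states and $A$ actions. Its \emph{data} are an initial distribution $\rho_n$, a kernel $\mathcal P_n(\cdot|s_n,a_n)$ and a reward function $r_n(s_{\mathcal N(n)},a_{\mathcal N(n)})\in[0,1]$. Initial states and transitions are independent across agents. An \emph{instance} $\mathcal M$ specifies the data of all agents. For local policies $\pi_n(a_n|s_n)$ and a discount factor $\gamma\in(0,1)$, define
\[
V_n^\pi=\E\sum_{t\ge0}\gamma^t r_n\big(s_{\mathcal N(n)}(t),a_{\mathcal N(n)}(t)\big),
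\qquad J(\pi)=(1-\gamma)\sum_n V_n^\pi .
\]
Thus $J$ is the objective of \cite{LWY} multiplied by $N(1-\gamma)$. The gap of agent $n$ is
\[
\Gap_n(\pi)=\max_{\pi_n'}J(\pi_n',\pi_{-n})-J(\pi).
\]
Since the dynamics are independent, $V_n^\pi$ depends only on the data and policies in $\mathcal N(n)$. Hence $0\le\Gap_n\le\Delta+1$, and $\Gap_n$ is determined within distance two of $n$. It is also the Nash gap in the potential game where agent $n$ receives $(1-\gamma)\sum_{j\in\mathcal N(n)}V_j^\pi$.

{\bf Algorithms and views:} The graph, the state and action spaces and $\gamma$ are known to all agents. An algorithm is a measurable map from an instance $\mathcal M$ and a random seed $\xi$ to a joint policy $\pi(\mathcal M,\xi)$. The seed contains all shared randomness, private randomness and sampling noise. The algorithm has \emph{views} $\mathcal W_n(\xi)$ if $\pi_n(\mathcal M,\xi)$ depends on $\mathcal M$ only through the data of the agents in $\mathcal W_n(\xi)$. Its \emph{mean view size} is $\frac1N\sum_n\E|\mathcal W_n(\xi)|$. Views may depend on the seed, but not on the instance.

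A \emph{round} is one step of the networked system or one exchange of arbitrary messages between neighbors. Local computation and simulation of an agent's own dynamics are free. After $T$ rounds, the balls of radius $T$ are views, and they have size at most $(\Delta+1)^T$. The definition of views also allows long-range communication along fixed or random links.

{\bf Two guarantees:} We compare
\[
\eavg=\sup_{\mathcal M}\frac1N\sum_n\E\,\Gap_n(\pi(\mathcal M,\xi))
\quad\text{and}\quad
\eind=\frac1N\sum_n\sup_{\mathcal M}\E\,\Gap_n(\pi(\mathcal M,\xi)).
\]
An algorithm that promises expected gap $\epsilon$ to each agent has $\eind\le\epsilon$. The first quantity is easy to control by the standard potential argument, which we recall in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:avg}
If each agent knows its own data, then $\eavg\le\epsilon$ is achievable on every graph in $O(\Delta^2/\epsilon)$ rounds.
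\end{proposition}

\section{Limits of Local Rules on a Tree}\label{sec:tree}
We first study a decision problem on an infinite tree. Fix the constants
\[
b=2^{42},\qquad q=2^{26},\qquad k=bq^2,\qquad K=2k+2b,\qquad \kappa=2^{-20}.
\]
We have not tried to optimize them. The proofs for this section are in Appendix \ref{app:tree}.

\subsection{A recursion with no approximate solution}
A \emph{label} is a uniformly random triple $(\sigma,h_0,h_1)\in\{-1,1\}\times[0,1]^2$, consisting of a sign and two thresholds. A \emph{type} is an infinite rooted binary tree of independent labels. We write it as $\tau=(\sigma,h_0,h_1,\tau^0,\tau^1)$, where $\tau^0$ and $\tau^1$ are its two subtrees. For a function $m$ from types to $[0,1]$, put
\[
Q_m(\tau)=\sigma\,\big(m(\tau^0)-h_0\big)\big(m(\tau^1)-h_1\big),\qquad Y_m(\tau)=\mathbf 1\{Q_m(\tau)>0\}.
\]

\begin{lemma}\label{lem:recursion}
Every measurable $m$ satisfies $\E|m(\tau)-Y_m(\tau)|>1/16$.
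\end{lemma}

\begin{remark}
The product acts as a parity gate, so the recursion never forgets its distant inputs. The random thresholds prevent an escape through fractional values such as $m\equiv1/2$.
\end{remark}

\subsection{Averaging over inputs}
Let $\mathbb T$ be the following $K$-regular tree. Each edge is directed and has a \emph{side} $c\in\{0,1\}$. Each vertex has $k$ incoming and $b$ outgoing edges of each side. For an edge $u\to w$, we call $u$ an \emph{input} of $w$ and $w$ a \emph{reader} of $u$. Automorphisms are required to preserve directions and sides. They act transitively on the vertices, and on the edges of each side.

Fix a vertex $o$, a $\lambda$-expander $\mathcal G$ and an integer $\ell\ge1$. A random \emph{decoration} $\omega$ of $\mathbb T$ has three independent parts.
\begin{itemize}[leftmargin=*]
\item \emph{Types.} Give $o$ a random type and proceed outward. A side-$c$ input of $w$ receives the type $\tau_w^c$. A side-$c$ reader $w$ of $u$ receives a type with $\tau_w^c=\tau_u$ whose other components are fresh.
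\item \emph{Locations.} Subdivide every edge into $\ell$ steps. Place $o$ at a uniformly random agent. Proceeding outward, place each point at an independent uniform neighbor of the previous location. Let $z_u$ be the location of vertex $u$.
\item \emph{Marks.} The vertices carry i.i.d.\ marks, and so do the edges. They are specified in Section \ref{sec:lower}.
\end{itemize}
The law of $\omega$ does not depend on the starting vertex, and it is invariant under automorphisms. Indeed, types and locations are tree-indexed Markov chains, and generating an edge from either end gives the same joint law.

A \emph{local rule} assigns to each vertex $u$ a value $x_u\in[0,1]$. This value is a measurable function of the decorated ball of some fixed finite radius around $u$, and the assignment commutes with automorphisms. Let $\bar x_c$ be the average of $x_u$ over the side-$c$ inputs of $o$, and let $m(\tau)=\E[x_o\mid\tau_o=\tau]$.

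\begin{lemma}\label{lem:average}
If $\lambda^\ell\le b^{-1/2}$, then every local rule satisfies $\E\big(\bar x_c-m(\tau_o^c)\big)^2\le1/b$ for $c=0,1$.
\end{lemma}

\begin{remark}
The inputs of a vertex can see its thresholds, and could try to make it indifferent. They cannot move their average far enough, because each of them serves many readers. The bound is uniform in the radius of the rule.
\end{remark}

Define $\psi(D,x)=\max\{D,0\}-xD$. This is the loss from choosing a bit equal to $1$ with probability $x$, when the value $1$ is worth $D$ more than the value $0$. It is $1$-Lipschitz in $D$.

\begin{lemma}\label{lem:rule}
Let $(\sigma,h_0,h_1)$ be the top label of $\tau_o$, and put $\hat Q=\sigma(\bar x_0-h_0)(\bar x_1-h_1)$. If $\lambda^\ell\le b^{-1/2}$, then every local rule satisfies $\E\,\psi(\hat Q,x_o)\ge\kappa$.
\end{lemma}

\section{Per-Agent Guarantees for Distributed Algorithms}
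\subsection{Lower bound on expanders}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $\lambda,\eta\in(0,1)$ there are $A$, $N_0$ and $\epsilon_0>0$ with the following property. Let $\mathcal G$ be a $\lambda$-expander with $N\ge N_0$ agents, each having one state and $A$ actions. Then, for any $\gamma$, every algorithm with mean view size at most $N^{1-\eta}$ has
\[
\eind>\epsilon_0 .
\]
If $\lambda$ is sufficiently small in terms of $\eta$, one can take $A=2$.
\end{theorem}

An iterative algorithm can use its seed to output a uniformly random iterate. We therefore obtain a lower bound on averaged Nash regret.

\begin{corollary}\label{cor:rounds}
In the setting of Theorem \ref{thm:lower}, suppose that an algorithm produces policies $\pi^1,\dots,\pi^T$ within $(1-\eta)\log_{\Delta+1}N$ rounds. Then there are an instance and an agent $n$ such that
\[
\frac1T\sum_{t=1}^T\E\,\Gap_n(\pi^t)>\epsilon_0 .
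\]
\end{corollary}

\begin{remark}
The result also applies to the regularized stationarity criterion of \cite{LWY}. With one state, their objective multiplied by $N(1-\gamma)$ is $J(\pi)+\frac{\mu}{A}\sum_{n,a}\log\pi_n(a)$ for some $\mu>0$. Its derivative in the softmax parameter $\theta_n(a)$ is
\[
\pi_n(a)\big(J(a,\pi_{-n})-J(\pi)-\mu\big)+\mu/A .
\]
If these derivatives are all at most $\mu/A$, then $\Gap_n\le\mu$, as in \cite{AKLM}. So for $\mu\le\epsilon_0/2$, in some instance some agent's gradient has norm greater than $\mu/A$ with probability at least $\epsilon_0/(2\Delta+2)$.
\end{remark}

We now describe the hard instances. The idea is that a vertex of $\mathbb T$ has weight one in its own reward, but only weight of order $1/k$ in the reward of each reader. Since $k\gg b$, improving the common objective amounts to following the inputs. Edges of $\mathbb T$ are routed through $\mathcal G$ by wires whose weights vary only by a bounded factor along their length.

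{\bf Bits:} Let $\ell\ge2$, and let an action be a vector in $\{0,1\}^M$. A \emph{site} is an agent together with one of its $M$ coordinates. Each vertex $u$ of $\mathbb T$ has a \emph{gate bit} $a_u$ located at $z_u$. Each edge $u\to w$ has $q$ \emph{wires}, indexed by $i=1,\dots,q$. A wire consists of bits $y_1,\dots,y_{\ell-1}$ located at the successive interior points of the edge. The marks give every bit an independent uniform coordinate in $\{1,\dots,M\}$. Each bit thus has a site, and its value is the action coordinate at that site.

{\bf Terms:} Put $\nu=1/(kq)$ and $\alpha_t=2\nu(2-t/\ell)$. Let $\bar y_{w,c}$ be the average of the last bits of the $kq$ wires entering $w$ on side $c$. Each bit owns one term:
\begin{align*}
\text{gate bit of }w:&\quad \sigma\,a_w(\bar y_{w,0}-h_0)(\bar y_{w,1}-h_1),\\
\text{first bit of wire $i$ on }u\to w:&\quad (3/k)\,y_1\,(a_u-i/q),\\
\text{bit $t\ge2$ of a wire}:&\quad \alpha_t\,(y_t-\tfrac12)(y_{t-1}-\tfrac12).
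\end{align*}
Here $(\sigma,h_0,h_1)$ is the top label of $\tau_w$. Each term has absolute value at most one. It involves only the agent hosting its owner and that agent's neighbors.

{\bf Instances:} For a vertex $u$ and a radius $R$, define $\mathcal M(\omega,u)$ as follows. Keep the bits of the vertices and edges in the ball of radius $R$ around $u$. Discard the terms of gates at distance exactly $R$, and the terms of bits that share their site with another kept bit. Set
\[
r_n=\frac12+\frac1{2M}\,\big(\text{sum of the remaining terms owned by kept bits at agent }n\big)\in[0,1].
\]

The \emph{core} consists of the gate bit of $o$ and the bits of the wires entering $o$. It has $B=1+2kq(\ell-1)$ bits. Put $\zeta=\nu/(16\ell^2q)$.

\begin{lemma}\label{lem:wire}
Let $R\ge2$, and let $\pi$ be a joint policy in $\mathcal M(\omega,o)$. Suppose that no core bit shares its site with another kept bit, and that every agent hosting a core bit has gap at most $\zeta/(2M)$. Then the values $x_u=\Pr_\pi(a_u=1)$ satisfy $\psi(\hat Q,x_o)\le\kappa/4$.
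\end{lemma}

An algorithm with small views rarely sees where the tree was truncated. It therefore behaves like a local rule, and Lemmas \ref{lem:rule} and \ref{lem:wire} force a constant gap somewhere in the core. Appendix \ref{app:lower} gives the proofs of Lemma \ref{lem:wire} and Theorem \ref{thm:lower}.

\subsection{A matching distributed algorithm}
Suppose that each agent knows its reward function and can sample from its own initial distribution and from each row of its own kernel. For $\epsilon\in(0,1)$, put
\[
\delta=\frac{\epsilon}{10(\Delta+1)},\qquad L=\frac1\delta\log\frac N\delta,\qquad
H=\left\lceil\frac{8(\Delta+1)^4\log\big(2^S(SA+1)\big)}{(1-\gamma)^2\epsilon^2}\right\rceil .
\]

\begin{algorithm}[H]
\caption{Learning in Random Clusters}\label{alg:cluster}
\begin{algorithmic}[1]
\STATE {\bf Estimate:} each agent $n$ estimates $\rho_n$ and each row of $\mathcal P_n$ from $H$ samples.
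\STATE {\bf Draw:} each agent $n$ draws an exponential variable $E_n$ of rate $\delta$.
\STATE {\bf Cluster:} each agent $v$ joins the center $n$ that maximizes $\min\{E_n,L\}-\dist(n,v)$, breaking ties by index.
\STATE {\bf Optimize:} the center of each cluster $C$ collects its members' rewards and estimates. It maximizes the estimated objective $\sum_{n:\mathcal N(n)\subseteq C}\hat V_n^\pi$ over their policies and returns the result.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every graph, Algorithm \ref{alg:cluster} uses $O(L)$ rounds and at most $(SA+1)H$ samples per agent. In every instance, every agent has $\E\,\Gap_n\le\epsilon$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The theorem does not bound message length or computation. Together with Corollary \ref{cor:rounds}, it shows that the worst-case number of rounds is $\Theta(\log N)$ for any fixed $\Delta\ge3$, a suitable constant number of actions, and any sufficiently small fixed $\epsilon$.

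\begin{remark}
Some assumption on the geometry is necessary in Theorem \ref{thm:lower}. On a line or a rectangular grid, one can use blocks of side $O(1/\epsilon)$ with a shared random offset as clusters. The same proof then gives each agent expected gap $\epsilon$ in $O(1/\epsilon)$ rounds.
\end{remark}

\section{Conclusion}
We showed that a common objective, independent dynamics and exactly local gradients do not suffice for size-independent guarantees to individual agents. On expanders, such a guarantee needs views of nearly linear size, although views of constant size serve the average agent when the degree is bounded.

The result has three limitations. Its constants are very large or very small, so it identifies an obstruction without measuring its practical size. It does not cover long-range queries chosen adaptively from the data. Finally, it does not characterize the networks, between grids and expanders, on which size-independent guarantees exist.

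\newpage
\appendix

\section{Limits of Local Rules on a Tree}\label{app:tree}
\subsection{Proof of Lemma \ref{lem:recursion}}
Suppose that $\E|m-Y_m|\le1/16$. For $i\ge0$, let $\tau,\tau'$ be random types whose labels agree at depths less than $i$ and are otherwise independent. Put
\[
p_i=\E|m(\tau)-m(\tau')|,\qquad p_i'=\Pr\big(Y_m(\tau)\ne Y_m(\tau')\big).
\]
The triangle inequality gives $|p_i-p_i'|\le1/8$.

For $i=0$ the two top signs are independent, and $Q_m\ne0$ almost surely. Hence $p_0'=1/2$.

For $i\ge1$ the top labels coincide. The pairs $(\tau^0,\tau'^0)$ and $(\tau^1,\tau'^1)$ are independent copies of the coupling with parameter $i-1$. Since $h_c$ is uniform and independent of these pairs, the numbers $m(\tau^c)-h_c$ and $m(\tau'^c)-h_c$ have opposite signs with probability $p_{i-1}$. These two events are independent, and $Y_m$ changes exactly when one of them occurs and the other does not. Therefore
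\[
p_i'=2p_{i-1}(1-p_{i-1}).
\]
We have $p_0\in[3/8,5/8]$. If $p_{i-1}\in[1/4,3/4]$, then $p_i'\in[3/8,1/2]$, and so $p_i\in[1/4,5/8]$. Thus $p_i\ge1/4$ for all $i$.

Let $m_i$ be the conditional expectation of $m$ given the labels at depths less than $i$. Then $p_i\le2\E|m-m_i|$, which tends to zero by martingale convergence. This is a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:average}}
Fix a side $c$ and put $\beta=b^{-1/2}$. Consider the Hilbert space of square-integrable families $X=(X_u(\omega))_{u\in\mathbb T}$ that commute with automorphisms, with inner product $\langle X,Z\rangle=\E X_oZ_o$. Let $(UX)_w$ be the average of $X$ over the side-$c$ inputs of $w$. Let $(U^*Z)_u$ be the average of $Z$ over the side-$c$ readers of $u$. Both operators are contractions. They are adjoint because, by transitivity on side-$c$ edges,
\[
\langle UX,Z\rangle=\E X_uZ_w=\langle X,U^*Z\rangle
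\]
for any such edge $u\to w$.

Take $X_u=x_u-m(\tau_u)$. Then $\|X\|^2\le1/4$ and $(UX)_o=\bar x_c-m(\tau_o^c)$.

Let $W_0=o,W_1,\dots$ be a random walk, independent of $\omega$, that moves alternately to a uniform side-$c$ reader and to a uniform side-$c$ input. Then
\begin{equation}\label{eq:walk}
\langle X,(U^*U)^tX\rangle=\E X_oX_{W_{2t}}.
\end{equation}
This is simple random walk on a subtree whose degrees alternate between $b$ and $k$. All vertices of that subtree at even distance from $o$ have the type $\tau=\tau_o$.

\emph{Decay of correlations.} Let $i$ be an even integer at least as large as the radius of the rule. Let $u$ be a vertex of the subtree at even distance $d>2i$ from $o$. On the path from $o$ to $u$, let $v$ be the vertex at distance $i$ from $o$, and $v'$ the vertex at distance $i$ from $u$. Both have type $\tau$. The Markov property at $v$ and $v'$ gives
\[
\E X_oX_u=\E\big[g(\tau,z_v)\,g'(\tau,z_{v'})\big],
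\]
where $g=\E[X_o\mid\tau,z_v]$ and $g'=\E[X_u\mid\tau,z_{v'}]$.

These functions are bounded by one. For almost every $\tau$, the function $g(\tau,\cdot)$ has mean zero over the agents, because $\E[X_o\mid\tau]=0$. The locations $z_v,z_{v'}$ are independent of $\tau$, and they are the ends of a stationary walk on $\mathcal G$ with $\ell(d-2i)$ steps. Hence
\[
|\E X_oX_u|\le\lambda^{\ell(d-2i)}\le\beta^{d-2i}.
\]
The bound $|\E X_oX_u|\le\beta^{d-2i}$ also holds trivially when $d\le2i$.

\emph{Removing the radius.} Each step of $W$ decreases the distance from $o$ with probability at most $1/b$, and otherwise increases it. So each step multiplies $\E\beta^{\dist(o,W)}$ by at most $\beta+1/(b\beta)=2\beta$. By \eqref{eq:walk},
\[
\langle X,(U^*U)^tX\rangle\le\beta^{-2i}(2\beta)^{2t}.
\]
We may assume that $X\neq0$. Jensen's inequality for the spectral measure of the positive operator $U^*U$ gives
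\[
\left(\frac{\|UX\|^2}{\|X\|^2}\right)^t\le\frac{\langle X,(U^*U)^tX\rangle}{\|X\|^2}.
\]
Taking $t$th roots and letting $t\to\infty$ yields $\|UX\|^2\le4\beta^2\|X\|^2\le1/b$. \qed

\subsection{Proof of Lemma \ref{lem:rule}}
Write $Q=Q_m(\tau_o)$ and $Y=Y_m(\tau_o)$. By Lemma \ref{lem:average},
\[
\E|\hat Q-Q|\le\sum_{c}\E|\bar x_c-m(\tau_o^c)|\le2/\sqrt b=2^{-20}.
\]
Conditional Jensen and Lemma \ref{lem:recursion} give $\E|x_o-Y|\ge\E|m(\tau_o)-Y|>1/16$. If $|Q|<s^2$, then one of its two threshold factors has absolute value less than $s$. Hence $\Pr(|Q|<s^2)\le4s$. Taking $s=2^{-7}$, we get
\[
\E\psi(Q,x_o)=\E\big[|Q|\,|x_o-Y|\big]\ge s^2\big(\tfrac1{16}-4s\big)=2^{-19}.
\]
The Lipschitz property of $\psi$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Proof of Lemma \ref{lem:wire}}
Let $\Phi$ be the sum of all remaining terms, so that $J=N/2+\E_\pi\Phi/(2M)$. An agent can deviate by sampling its action as before and then overwriting one coordinate. By hypothesis, overwriting a core bit raises $\E_\pi\Phi$ by at most $\zeta$. It changes no other kept bit, and the term owned by that bit is present. Consecutive points of the subdivided tree lie at different agents, so their bits are independent under $\pi$.

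\emph{Wires.} Consider wire $i$ on an edge $u\to o$, and suppose that $|x_u-i/q|\ge1/q$. Put $y^*=\mathbf 1\{x_u>i/q\}$ and $e_t=\Pr_\pi(y_t\ne y^*)$.

Apart from its own term, $y_t$ occurs in at most one term. Its coefficient there has absolute value at most $\alpha_{t+1}/2$, whatever the other bits are. For $t=\ell-1$ this is the gate term, and the bound is $\nu=\alpha_\ell/2$.

Overwriting $y_1$ by $y^*$ gains at least $e_1(3\nu-\alpha_2/2)\ge\nu e_1$. Hence $e_1\le\zeta/\nu$. For $t\ge2$, overwriting $y_t$ by $y^*$ gains at least
\[
e_t\Big(\alpha_t\big(\tfrac12-e_{t-1}\big)-\tfrac12\alpha_{t+1}\Big)\ge e_t\Big(\frac\nu\ell-4\nu e_{t-1}\Big).
\]
If $e_{t-1}\le1/(8\ell)$, this is at least $e_t\nu/(2\ell)$. By induction, $e_t\le2\ell\zeta/\nu=1/(8\ell q)$ for all $t$.

At most two indices $i$ violate $|x_u-i/q|\ge1/q$. Moreover, $\frac1q\sum_i\mathbf 1\{x_u>i/q\}$ is within $1/q$ of $x_u$. Averaging over the wires and inputs of side $c$, we obtain
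\begin{equation}\label{eq:read}
\E_\pi|\bar y_{o,c}-\bar x_c|\le4/q .
\end{equation}

\emph{The gate.} The bit $a_o$ occurs in its own term and in the terms of at most $2bq$ first wire bits. In each of the latter, its coefficient has absolute value at most $3/k$. All other bits in these terms are at neighbors of $z_o$. So the total coefficient of $a_o$ is independent of the action of $z_o$. Let $D$ be its expectation. By \eqref{eq:read},
\[
|D-\hat Q|\le8/q+6bq/k=14/q .
\]
Overwriting $a_o$ by its better value gains $\psi(D,x_o)$, which is therefore at most $\zeta\le1/q$. Hence $\psi(\hat Q,x_o)\le15/q\le\kappa/4$. \qed

\subsection{Proving Theorem \ref{thm:lower}}
Choose $\ell\ge2$ with $\lambda^\ell\le K^{-2/\eta}$, and put $R=3+\lceil\frac\eta2\log_KN\rceil$. Then
\[
\lambda^\ell\le b^{-1/2},\qquad K\lambda^\ell\le\tfrac12,\qquad K^R\le K^4N^{\eta/2},\qquad \lambda^{\ell(R-3)}\le1/N .
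\]
We choose $M$ below and set $A=2^M$.

Fix an algorithm with mean view size at most $N^{1-\eta}$, and let $\omega$ and $\xi$ be independent. For each vertex $u$, let $x_u$ be the probability that $a_u=1$ under the policy $\pi(\mathcal M(\omega,u),\xi)$. Note that each vertex uses the instance centered at itself. For every fixed $\xi$, this is a local rule of radius $R$. Applying Lemma \ref{lem:rule} and averaging over $\xi$ gives
\begin{equation}\label{eq:must}
\E\,\psi(\hat Q,x_o)\ge\kappa .
\end{equation}

The \emph{level} of a gate bit is the distance of its vertex from $o$. The level of a wire bit is the larger of the distances of the two ends of its edge from $o$. There are at most $q\ell K^j$ bits of level $j$. In the subdivided tree, each of them is at least $\ell(j-2)$ steps from every core bit and from every input of $o$. We also use the fact that an $s$-step walk on $\mathcal G$ from a given agent ends at any specified agent with probability at most $1/N+\lambda^s$.

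We consider three bad events.

\emph{$F_1$: a core bit shares its site with another kept bit of $\mathcal M(\omega,o)$.} Coordinates are independent of locations, so
\[
\Pr(F_1)\le\frac BM\sum_{j=0}^Rq\ell K^j\Big(\frac1N+\lambda^{\ell\max\{j-2,0\}}\Big).
\]
The sum is bounded independently of $N$ and $M$. Choose $M$, depending only on $\lambda$ and $\eta$, so that $\Pr(F_1)\le\kappa/4$.

\emph{$F_2$: for some input $u$ of $o$, the view $\mathcal W_{z_u}(\xi)$ contains the location of a bit of level $R-1$, $R$ or $R+1$.} Given $\xi$ and $z_u$, each such bit lies in this view with probability at most $2|\mathcal W_{z_u}(\xi)|/N$. The agent $z_u$ is uniform and independent of $\xi$. Hence
\[
\Pr(F_2)\le2k\cdot3q\ell K^{R+1}\cdot2N^{-\eta}\le12kq\ell K^5N^{-\eta/2}.
\]
Choose $N_0$ so that this is at most $\kappa/4$.

\emph{$F_3$: in $\mathcal M(\omega,o)$, some agent hosting a core bit has gap greater than $\zeta/(2M)$ under the algorithm's output.} The location $z(\omega)$ of any fixed core bit is uniform. Its expected gap is therefore at most
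\[
\E_\omega\Big[\sup_{\mathcal M}\E_\xi\,\Gap_{z(\omega)}(\pi(\mathcal M,\xi))\Big]=\eind .
\]
Markov's inequality and a union bound give $\Pr(F_3)\le2MB\eind/\zeta$.

Suppose that none of these events occurs, and let $u$ be an input of $o$. Bits of level at most $R-2$ are kept in both $\mathcal M(\omega,o)$ and $\mathcal M(\omega,u)$, and are boundary gates in neither. Bits of level at least $R+2$ are kept in neither. So the two instances give the same reward function to every agent that hosts no bit of level $R-1$, $R$ or $R+1$. Since $F_2$ fails, they agree on $\mathcal W_{z_u}(\xi)$, and agent $z_u$ outputs the same policy in both.

Thus $x_o$ and the values $x_u$ at all inputs of $o$ are the gate probabilities of the single policy $\pi(\mathcal M(\omega,o),\xi)$. Since $F_1$ and $F_3$ fail, Lemma \ref{lem:wire} gives $\psi(\hat Q,x_o)\le\kappa/4$.

In all cases $\psi(\hat Q,x_o)\le1$. Therefore \eqref{eq:must} implies
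\[
\kappa\le\frac\kappa4+\Pr(F_1)+\Pr(F_2)+\Pr(F_3)\le\frac{3\kappa}4+\frac{2MB}{\zeta}\,\eind .
\]
This proves the first assertion with $\epsilon_0=\kappa\zeta/(16MB)$.

\emph{Two actions.} Suppose that $\lambda\le K^{-2/\eta}$. Take $\ell=M=1$ and use no wires. In the gate term of $w$, let $\bar y_{w,c}$ be the average of the gate bits of its side-$c$ inputs. Inequality \eqref{eq:must} and the treatment of $F_2$ are unchanged.

Let $F_1$ now be the event that $o$ or one of its inputs shares its agent with another kept bit. Then
\[
\Pr(F_1)\le(2k+1)\sum_{j=1}^{R+1}K^j\big(\lambda^j+1/N\big),
\]
which is at most $\kappa/4$ for small enough $\lambda$ and large enough $N$. Outside $F_1$, the bits of $o$ and of its inputs are independent. The bit $a_o$ occurs in at most $2b$ terms of readers, with coefficients of absolute value at most $1/k$. So outside $F_1\cup F_2$,
\[
\psi(\hat Q,x_o)\le2\,\Gap_{z_o}+2b/k .
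\]
Since $2b/k\le\kappa/4$, taking expectations gives $\kappa\le3\kappa/4+2\eind$. We may therefore take $\epsilon_0=\kappa/16$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}
\subsection{Proof of Proposition \ref{prop:avg}}
Start from any policy. In each phase, every agent becomes active independently with probability $p=1/(\Delta^2+1)$. An active agent with no other active agent within distance two switches to a best response for $J$. A phase takes $O(1)$ rounds, and each agent is selected to switch with probability at least $p(1-p)^{\Delta^2}\ge p/e$.

No reward involves two selected agents, so their improvements add. A phase starting from $\pi$ thus raises $J$ in expectation by at least $(p/e)\sum_n\Gap_n(\pi)$. Since $0\le J\le N$, the policy at the start of a uniformly random one of the first $T$ phases has expected average gap at most $e/(pT)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
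An agent's score for itself is nonnegative, so its center is within distance $L$. Clustering, collection and return of policies therefore take $O(L)$ rounds.

Fix an agent $v$. With probability at least $1-Ne^{-\delta L}=1-\delta$, no $E_n$ exceeds $L$. By memorylessness, as in \cite{MPX}, the largest of the scores $E_n-\dist(n,v)$ exceeds the second largest by more than $4$ with probability at least $e^{-4\delta}\ge1-4\delta$. When both events occur, all agents within distance two of $v$ choose the same center. The complementary event contributes at most $5\delta(\Delta+1)=\epsilon/2$ to $\E\,\Gap_v$.

Let $d_j$ be the largest total variation error among the at most $SA+1$ distributions estimated by agent $j$. Apply Hoeffding's maximal inequality to all subsets of its states. This gives
\[
\E d_j\le\sqrt{\frac{\log\big(2^S(SA+1)\big)}{2H}}\le\frac{(1-\gamma)\epsilon}{4(\Delta+1)^2}.
\]
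Under any policy, the true and estimated trajectories of $\mathcal N(n)$ can be coupled so that they differ by time $t$ with probability at most $(t+1)\sum_{j\in\mathcal N(n)}d_j$. Consequently,
\[
(1-\gamma)\sup_\pi|V_n^\pi-\hat V_n^\pi|\le\frac1{1-\gamma}\sum_{j\in\mathcal N(n)}d_j .
\]

When the ball of radius two around $v$ lies in one cluster, the objective of that cluster includes every value function affected by $v$. The gap of $v$ in the estimated instance is then zero. Its true gap is at most
\[
\frac2{1-\gamma}\sum_{n\in\mathcal N(v)}\ \sum_{j\in\mathcal N(n)}d_j ,
\]
which has expectation at most $\epsilon/2$. Adding the two contributions proves the theorem. \qed

\end{document}
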